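# Unconditional Exact Limits for Uniform Convergence in Random Feature Models under Polynomial Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Bai and Mei (2021) computed two limits in random feature regression: the largest generalization gap over a norm ball, and the largest test error of an interpolator in that ball. Their theorem rests on two unproved assumptions about random matrices. It also requires a linear target, a smooth centered activation, and width and sample size proportional to the dimension. We obtain both limits without the two assumptions. The result allows polynomial scalings of width and sample size, nonsmooth activations, and any response with bounded fourth moment. Each limit is the infimum of an explicit function of one variable. We use these formulas to prove the power laws that the earlier work inferred numerically, and to exhibit two further effects. Classical uniform convergence diverges when the activation has nonzero mean. Uniform convergence over interpolators can undergo a transition, beyond which it is exactly linear in the squared radius.

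## 1. Introduction

A uniform convergence argument controls one predictor through the worst behavior in a class that contains it. For predictors that fit noisy data exactly, this can lose a great deal (Nagarajan & Kolter, 2019). Zhou, Sutherland and Srebro (2020) proposed to keep only the interpolators in the class. Yang, Bai and Mei (2021), cited below as YBM, measured the loss of both arguments in the random features model by comparing three quantities:

- $U$: the largest difference between test and training error in a norm ball;
- $T$: the largest test error of an interpolator in the same ball;
- $R(b_{\min})$: the test error of the minimum norm interpolator.

Theorem 1 of YBM gives limits of $U$ and $T$ when the width $N$ and the sample size $n$ are proportional to the dimension $d$. It assumes that certain random matrices are negative definite (their Assumption 4), and that limits and derivatives of a log-determinant can be exchanged (their Assumption 5). The radii it covers depend on unspecified thresholds in the first assumption. This leaves the following open.

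> **Question:** What are the limits of $U$ and $T$ when nothing is assumed about the random matrices, and what happens beyond linear targets and proportional scaling?

Theorem 1 below answers this question.

| | YBM, Theorem 1 | This paper |
|---|---|---|
| Unproved assumptions | two | none |
| Scaling | $N\asymp n\asymp d$ | $N\asymp d^{\kappa_1}$, $n\asymp d^{\kappa_2}$ |
| Response | linear plus Gaussian noise | bounded fourth moment |
| Activation | $C^2$, mean zero | measurable, any mean |
| Radii for $U$ | an implicit set | all fixed or diverging radii |
| Radii for $T$ | an implicit set | all fixed radii above the minimum norm |

The formulas have three main consequences.

1. **Power laws.** The rates that YBM read off log-log plots are correct, and the rates in the sample size have explicit constants.

2. **The mean of the activation.** YBM describe their centering condition as inessential. For $U$ it is essential: with the ordinary ReLU, $U$ grows like $\sqrt d$ in the proportional regime, while $T$ converges.

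3. **Beyond proportional scaling.** For $n\gg d$, a centered activation with a linear component gives $U\asymp\sqrt{n/d}$ at radii where $T$ stays bounded. We also determine exactly when $T$ attains the value suggested by the Gaussian bound of Koehler et al. (2021).

### 1.1 Related work

**Uniform convergence for interpolators.** YBM is the closest work. The reduction by strong duality is taken from that paper and from Zhou et al. (2020). For Gaussian features, Koehler et al. (2021) and Zhou et al. (2021) obtained sharp bounds by Gaussian comparison, and Han (2022) found the first order of the spectral norm error of a sample covariance.

**Random features.** Mei and Montanari (2022) computed the risk of random feature ridge regression in the proportional regime. Hu, Lu and Misiakiewicz (2024) treated polynomial scalings, and Defilippis, Loureiro and Misiakiewicz (2024) gave non-asymptotic equivalents. These works study a convex problem, whereas $U$ and $T$ are maxima of nonconcave quadratics and depend on a spectral edge. We recover the norm and risk of $b_{\min}$ along the way, and claim no novelty for those two formulas. The Marchenko–Pastur law for spherical harmonics appears in Lu and Yau (2022) and Xiao et al. (2022). Kogan, Nandy and Huang (2024) located the edges for related tensor models.

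**Spectral edges.** Our main tool, Proposition 1, is a variational formula in the spirit of Lehner (1999); see also Bandeira et al. (2024), Parmaksiz and van Handel (2025), and Montanari and Saeed (2026). One half of its proof uses the barrier method of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013), with the regularity shifts of Chafaï and Tikhomirov (2018). Trading population covariance for samples one at a time is as in Cheng and Montanari (2024). The other half adapts the leave-one-out argument of Louart, Liao and Couillet (2018). The local laws of Fan et al. (2026) and Ma and Misiakiewicz (2026) give much finer spectral information. They assume a bounded covariance and a dimension proportional to the sample size, and both conditions can fail here.

## 2. Problem formulation

Section 2.1 defines the regression problem, and Section 2.2 describes the limit.

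### 2.1 Model setup

Let $(x_i,y_i)_{i\le n}$ be independent copies of $(x,y)$, with $x$ uniform on $\mathbb S^{d-1}(\sqrt d)$, and put $f_d(x)=\mathbb E[y\mid x]$. The rows $\theta_1,\dots,\theta_N$ of $\Theta$ are independent, uniform on the same sphere, and independent of the data. Given an activation $\sigma_d$ and a scale $M=M_d$, define
$$\sigma_j(x)=\sigma_d(\langle x,\theta_j\rangle/\sqrt d),\qquad \varphi=\sqrt{M/N}\,(\sigma_j)_{j\le N},\qquad f_b=\langle b,\varphi\rangle .$$

**Risks.** Let $R(b)=\mathbb E_{x,y}(y-f_b(x))^2$ and $\hat R(b)=n^{-1}\sum_i(y_i-f_b(x_i))^2$. When $\hat R$ has a zero, $b_{\min}$ denotes the zero of least norm.

**Uniform convergence bounds.** With $\sup\emptyset=-\infty$, set
$$U(A)=\sup_{\|b\|^2\le A}\big[R(b)-\hat R(b)\big],\qquad T(A)=\sup_{\|b\|^2\le A,\ \hat R(b)=0}R(b).$$
If $f_b=\sum_ja_j\sigma_j$, then $\|b\|^2=(N/M)\|a\|^2$. The choice $M=d$ therefore gives the quantities of YBM.

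Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_p$ is the $L^p$ norm. We write "w.h.p." for probability tending to one, and use $1/\infty=0$ and $1/0=\infty$.

### 2.2 High dimensional regime

Let $P_k$ project onto the spherical harmonics of degree $k$, a space of dimension $D_k\sim d^k/k!$. Put $\nu_{k,d}=\|P_k\sigma_1\|_2^2$. For a fixed integer $\ell\ge1$, we let $d\to\infty$ with
$$\frac{D_{\ell-1}}M\to0,\qquad \Big(\frac{D_\ell}M,\frac NM,\frac nM\Big)\to(\psi_0,\psi_1,\psi_2)\in(0,\infty]^3,\qquad N\le d^{O(1)}.\tag{1}$$
A degree $k<\ell$ is **active** if $M\nu_{k,d}/D_k\to\infty$, and **silent** if $M\nu_{k,d}/D_k\to0$. Functions of active degree can be approximated at negligible cost in norm.

We denote the limits of $U,T,\|b_{\min}\|^2,R(b_{\min})$ by $\mathcal U,\mathcal T,\mathcal A,\mathcal R$; they are given in Definition 2. For $\alpha>1$, write $\mathcal U^{(\alpha)}=\mathcal U(\alpha\mathcal A)$ and $\mathcal T^{(\alpha)}=\mathcal T(\alpha\mathcal A)$.

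The activations will converge to a function $\sigma$. With $\mathsf G\sim\mathcal N(0,1)$, put
$$\mu_k=\mathbb E[\sigma(\mathsf G)\mathrm{He}_k(\mathsf G)],\qquad \nu_k=\mu_k^2/k!,\qquad \nu_\star=\sum_{k>\ell}\nu_k .$$

## 3. Asymptotic power laws and separations

We describe the consequences of the theorem before stating it. They hold under the assumptions of Section 4.1 and are proved in Appendix E.

### 3.1 Kernel regime and finite width

**Corollary 1.** *Let $M=d$ and $\ell=1$, with degree $0$ silent and $\mu_1\ne0$. Write $F^2=\lim\|P_1f_d\|_2^2$, $\tau^2=\lim\mathbb Ey^2-F^2$ and $\zeta=\nu_1/\nu_\star$. Assume $F>0$ and fix $\alpha>1$.*

*(a) For $\psi_1=\infty$ and $\psi_2\to\infty$, each quantity is asymptotically equivalent to its entry below.*

| | $\tau=0$ | $\tau>0$ |
|---|---|---|
| $\mathcal A$ | $F^2/\nu_1$ | $\tau^2\psi_2/\nu_\star$ |
| $\mathcal U^{(\alpha)}$ | $C_{\alpha,\zeta}F^2\psi_2^{-1/2}$ | $\alpha\tau^2(\zeta+\sqrt{\zeta^2+\zeta})\,\psi_2^{1/2}$ |
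| $\mathcal T^{(\alpha)}$ | $(\alpha-1)F^2/(\zeta\psi_2)$ | $\alpha\tau^2$ |
| $\mathcal R-\tau^2$ | $F^2/(\zeta\psi_2)^2$ | $\tau^2/\psi_2$ |

*Here $C_{\alpha,\zeta}=\min_{0<p<1}\big(\frac{1+1/\zeta}p+\frac1{1-p}\big)^{1/2}\big(\alpha+\frac p{1-p}\big)$.*

*(b) For fixed $\psi_2<\infty$ and $\psi_1\to\infty$, each of $\mathcal A,\mathcal U^{(\alpha)},\mathcal T^{(\alpha)},\mathcal R$ exceeds its value at $\psi_1=\infty$ by an amount of exact order $1/\psi_1$.*

The nonlinear part of the target enters only through $\tau^2$, as YBM anticipated.

### 3.2 Low-degree components

If $\mu_0\ne0$ and $n\asymp N\asymp M=d$, Theorem 1(c) gives $U(A)\asymp\sqrt d$. The linear component has a similar effect once $n\gg d$.

**Corollary 2.** *Let $M=n$, $\psi_1>1$ and $A>\mathcal A$.*

*(a) If $\ell\ge2$, $\nu_{0,d}=0$ and $\mu_1\neq0$, then $T(A)$ has a finite limit, while*
$$U(A)=(1+o_{\mathbb P}(1))\,A\,|\mu_1|\big(|\mu_1|+\|\sigma(\mathsf G)\|_2\big)\sqrt{n/d}.$$

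*(b) Suppose some degree is active. Put $\nu=\nu_\ell+\nu_\star$, and let $F,\tau$ be as in Assumption 3. Then $\mathcal T(A)\le\nu A$, with equality if and only if*
$$\frac{\tau^2+F^2}{\nu A}+\frac{\nu_\ell^2}{\nu^2\psi_0}+\frac1{\psi_1}\le1 .$$

The value $\nu A$ is the squared radius times the trace of the feature covariance above the low degrees, divided by $n$. This is the form of the bound of Koehler et al. (2021).

## 4. Main theorem

We list the assumptions, give three propositions on which the proof rests, and then state the theorem.

### 4.1 Modeling assumptions

**Assumption 1 (Activation).** The functions $\sigma_d$ are measurable, satisfy $|\sigma_d(u)|\le c_0e^{c_1|u|}$ for constants $c_0,c_1$, and converge to $\sigma$ almost everywhere. Moreover $\nu_\star>0$.

**Assumption 2 (Polynomial limit).** Condition (1) holds, and every degree $k<\ell$ is active or silent.

**Assumption 3 (Response).** We have $\sup_d\mathbb Ey^4<\infty$, and the following limits exist:
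$$F^2=\lim\|P_\ell f_d\|_2^2,\qquad \tau^2=\lim\Big[\mathbb Ey^2-\|P_\ell f_d\|_2^2-\sum_{k\text{ active}}\|P_kf_d\|_2^2\Big].$$

A degree $k<\ell$ with $\mu_k\ne0$ is active. For the ReLU, all other degrees have $\nu_{k,d}=0$ by parity, so the dichotomy holds at every scale. For a fixed activation with $\mu_0=0$, we have $\nu_{0,d}=O(d^{-2})$ (Appendix F). The setting of YBM is thus the case $\ell=1$, $M=d$, with no active degree.

### 4.2 A formula for the smallest eigenvalue

The following estimate takes the place of the technical assumptions. It does not involve the ambient dimension and puts no condition on $H$.

**Proposition 1.** *There are absolute constants $C,\rho_0>0$ with the following property. Let $z,z_1,\dots,z_n$ be i.i.d. random vectors and $S=\mathbb Ezz^\top$. Suppose that $\Gamma\succ0$, $g,t>0$ and $0<\rho\le\rho_0$ satisfy*
$$\|\langle z,w\rangle\|_4^2\le w^\top\Gamma w,\qquad \|\Gamma\|\le g\le\rho t,\qquad \operatorname{tr}\Gamma\le t,\qquad \operatorname{Var}(z^\top Qz)\le\rho^2t^2\|Q\|^2$$
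*for all vectors $w$ and symmetric matrices $Q$. For symmetric $H$, define*
$$\Lambda(H)=\sup\Big\{u:\ \exists\,\delta\ge0\ \text{ with }\ K=H-uI+\tfrac n{1+\delta}S\succ0\ \text{ and }\ \operatorname{tr}SK^{-1}\le\delta\Big\}.$$
*Then*
$$\mathbb E\Big|\lambda_{\min}\Big(H+\sum_iz_iz_i^\top\Big)-\Lambda(H)\Big|\le C\rho^{1/12}\sqrt{ngt}.$$

### 4.3 From constrained forms to matrix inequalities

For the random features model, let $z=(\varphi(x),y)$ and
$$S=\mathbb E_{x,y}\,zz^\top=\begin{pmatrix}\Sigma&v\\v^\top&\mathbb Ey^2\end{pmatrix},\qquad \hat S=\frac1n\sum_iz_iz_i^\top,\qquad H(\lambda,t)=\begin{pmatrix}\lambda I_N&0\\0&t\end{pmatrix}-S.$$
Then $R(b)$ and $\hat R(b)$ are the quadratic forms of $S$ and $\hat S$ at $(b,-1)$. Strong duality holds, with dual attainment, for a quadratic objective under one strictly feasible quadratic constraint (Boyd & Vandenberghe, 2004, Appendix B). Hence, for $s,A>0$,
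$$L_s(A):=\sup_{\|b\|^2\le A}[R(b)-s\hat R(b)]=\min\{\lambda A+t:\ \lambda\ge0,\ H(\lambda,t)+s\hat S\succeq0\}.\tag{2}$$
We have $U=L_1$, and we will reach $T$ by taking $s$ large.

**Definition 1.** A symmetric matrix $H$ is *$s$-admissible* if, for some $m>0$,
$$H+mS\succ0\qquad\text{and}\qquad\frac1s+\frac1n\operatorname{tr}S(H+mS)^{-1}\le\frac1m .$$

Admissibility is preserved when $H$ increases, and when $H$ and $s$ are multiplied by the same positive number.

**Proposition 2.** *Let Assumptions 1–3 hold. Fix $s,\epsilon>0$ and put $\eta=\epsilon\sqrt{M/n}$. Uniformly over symmetric $H$ depending only on $\Theta$, each of the following holds with conditional probability $1-o_{\mathbb P}(1)$ given $\Theta$.*

*(a) If $H$ is $s$-admissible, then $H+\eta(I+S)+s\hat S\succeq0$.*

*(b) If $H+\eta(I+S)$ is not $s$-admissible, then $H+s\hat S\not\succeq0$.*

### 4.4 Expressions of $\mathcal U$ and $\mathcal T$

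Put $\omega=\nu_\ell/\psi_0$ and $\gamma_0=-1/(\omega+\sqrt{\omega\nu_\ell/\psi_1})\in[-\infty,0)$. For $\gamma>\gamma_0$, define
$$\chi(\gamma)=\nu_\star+\frac{\nu_\ell}{1+\omega\gamma},\qquad \beta(\gamma)=\tau^2+\frac{F^2}{1+\omega\gamma},\qquad \pi(\gamma)=1-\frac{\gamma\chi(\gamma)}{\psi_1}.$$
Let $E=\nu_\ell(\psi_0^{-1/2}+\psi_1^{-1/2})^2+\nu_\star/\psi_1$. The map $\gamma\mapsto r=\gamma/\pi(\gamma)$ is an increasing bijection from $\{\gamma>\gamma_0:\pi(\gamma)>0\}$ onto $(-1/E,\infty)$ (Appendix C.1). Through it we define
$$h(r)=\chi(\gamma)\pi(\gamma),\qquad B(r)=\beta(\gamma).\tag{3}$$
Their counterparts in finite dimension are
$$h_d(r)=\frac1M\operatorname{tr}\Sigma(I+r\Sigma)^{-1},\qquad B_d(r)=\mathbb Ey^2-r\,v^\top(I+r\Sigma)^{-1}v .$$

**Proposition 3.** *Under Assumptions 1–3, the following limits hold in probability.*

*(a) For every $r>0$, $h_d(r)\to h(r)$ and $B_d(r)\to B(r)$.*

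*(b) If some degree is active, then $\|\Sigma\|\to\infty$. Otherwise $\|\Sigma\|\to E$, and (a) holds for every $r>-1/E$.*

**Definition 2 (Limit formulas).** For $\gamma_0<\gamma<0$, let $\kappa(\gamma)$ be the positive root of $\kappa^2/\chi(\gamma)+\kappa/\sqrt{\psi_2}=1/|\gamma|$. For $A\in(0,\infty]$, set
$$\mathcal V(A)=\inf_{\gamma_0<\gamma<0}\kappa(\gamma)\Big[\pi(\gamma)-\frac{\gamma\beta(\gamma)}A\Big].$$
When $A$ and $\psi_2$ are finite, set $\mathcal U(A)=A\,\mathcal V(A)/\sqrt{\psi_2}$.

Now suppose $\psi_2<\psi_1$. Let $\gamma_\star>0$ solve $\gamma\chi(\gamma)=\psi_2$, and put $u_\star=1/(1+\omega\gamma_\star)$. Define
$$\mathcal A=\frac{\gamma_\star\beta(\gamma_\star)}{1-\psi_2/\psi_1},\qquad \mathcal R=\chi(\gamma_\star)\Big[\frac{\mathcal A}{\psi_1}+\frac{\tau^2+F^2u_\star^2}{\nu_\star+\nu_\ell u_\star^2}\Big].$$
Let $\gamma_-=0$ if some degree is active, and $\gamma_-=\gamma_0$ otherwise. For $A\ge\mathcal A$, set
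$$\mathcal T(A)=\inf_{\gamma_-<\gamma<\gamma_\star}\frac{\chi(\gamma)\,[A\pi(\gamma)-\gamma\beta(\gamma)]}{\psi_2-\gamma\chi(\gamma)}.$$

**Theorem 1.** *Under Assumptions 1–3, the following limits hold in probability.*

*(a) Suppose no degree is active, and let $A_d\to A\in(0,\infty]$. Then*
$$\frac{\sqrt{n/M}}{A_d}\,U(A_d)\to\mathcal V(A).$$
*In particular, if $\psi_2<\infty$, then $U(A)\to\mathcal U(A)$ for every $A\in(0,\infty)$.*

*(b) Suppose $\psi_2<\psi_1$. Then $T(A)\to\mathcal T(A)$ for every $A\in(\mathcal A,\infty)$. Moreover $\|b_{\min}\|^2\to\mathcal A$ and $R(b_{\min})\to\mathcal R=\mathcal T(\mathcal A)$.*

*(c) Suppose $\mu_0\ne0$, and let $A_d\to A\in(0,\infty]$. Then*
$$\frac{\sqrt n}{MA_d}\,U(A_d)\to|\mu_0|\sqrt{\operatorname{Var}\sigma(\mathsf G)} .$$

The proof is in Appendix D.

**Remark 1.** The scale $M$ only sets the unit of the radius. For $T$ one can take $M=n$. For $U$, suppose $\mu_{k_0}\neq0$ for some $k_0\ge1$, and $\nu_{k,d}=0$ for $k<k_0$. Then $M=\min(n,N,D_{k_0})$ leaves no active degree, and part (a) reaches all larger scales through $A_d\to\infty$.

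## 5. Discussions

We have determined the limits of both uniform convergence bounds under conditions on the model alone.

**Relationship with YBM.** We do not verify their Assumptions 4 and 5; the proof needs neither. Wherever their theorem applies, their formulas agree with Definition 2, since limits in probability are unique.

**Remaining restrictions.** Theorem 1 gives no rate of convergence. It excludes $\nu_\star=0$, and the borderline case in which $M\nu_{k,d}/D_k$ has a finite positive limit for some $k<\ell$.

**Other settings.** Proposition 1 uses neither the sphere nor the form of the features. For other feature maps satisfying its hypotheses, it reduces (2) to a problem about population second moments.

---

Auxiliary notation is local to each appendix. The standard facts (F1)–(F5) are collected in Appendix F.

## A. Proof of Proposition 1

By rescaling $z$ and $H$, assume $ngt=1$. Put $\epsilon=\rho^{1/12}$, so that $g\le\sqrt n\,g=\sqrt{g/t}\le\epsilon^6$. The first hypothesis gives $S\preceq\Gamma$ and, by the triangle inequality,
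$$\|z^\top Qz\|_2\le\operatorname{tr}\Gamma Q\qquad(Q\succeq0).\tag{4}$$

Let $\lambda=\lambda_{\min}(H+\sum_iz_iz_i^\top)$, and let $\lambda_-$ be the same quantity with $z_n$ omitted. Testing against a bottom eigenvector of the latter matrix shows that $\xi=\lambda-\lambda_-\ge0$ satisfies $\|\xi\|_2\le g$. By the Efron–Stein inequality, the standard deviation of $\lambda$ is at most $\sqrt n\,g\le\epsilon^6$. It remains to prove $|\mathbb E\lambda-\Lambda(H)|\le C\epsilon$.

### A.1 Lower bound

Let $u,\delta,K$ be feasible in the definition of $\Lambda(H)$. Set
$$W=S+\epsilon^2\Gamma,\qquad\Phi(J)=\operatorname{tr}WJ^{-1},\qquad J_0=K+\epsilon I,\qquad\delta'=\delta+\epsilon t,\qquad c=\frac1{1+\delta'}.$$
Then $\epsilon^2\Gamma\preceq W\preceq2\Gamma$ and $\Phi(J_0)\le\min(\delta',2t/\epsilon)$.

Given $J_{i-1}\succ0$, let $\zeta_i\ge0$ be the least number for which
$$G=\big(J_{i-1}+c(W-S)+\zeta_iI\big)^{-1},\qquad X=GWG$$
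satisfy $\operatorname{tr}X\le t/\epsilon^2$. Equality holds if $\zeta_i>0$. Put $\kappa^2=\operatorname{tr}WX$, $q=z_i^\top Gz_i$, and
$$\upsilon=\frac1{\kappa^2}\Big[c\operatorname{tr}(W-S)X+\frac{z_i^\top Xz_i}{1+q}\Big],\qquad \xi_i=\frac{\upsilon}{1+\kappa\upsilon},\qquad J_i=G^{-1}+z_iz_i^\top-\xi_iW .$$

**The potential decreases.** Let $a_j$ be the eigenvalues of $W^{1/2}(G^{-1}+z_iz_i^\top)^{-1}W^{1/2}$. This matrix is dominated by $W^{1/2}GW^{1/2}$, so $\sum_j a_j^2\le\kappa^2$. Since $0\le\xi_i\kappa<1$, we have $J_i\succ0$. The Sherman–Morrison formula gives
$$\Phi(J_i)=\sum_j\frac{a_j}{1-\xi_ia_j}\le\sum_ja_j+\upsilon\kappa^2=\operatorname{tr}WG+c\operatorname{tr}(W-S)X .$$
The function $\Phi$ is convex, with gradient $-X$ at $G^{-1}$. Hence the right side is at most $\Phi(J_{i-1})-\zeta_i\operatorname{tr}X=\Phi(J_{i-1})-\zeta_it/\epsilon^2$. It follows that
$$\sum_i\zeta_i\le2\epsilon,\qquad\text{and}\qquad\operatorname{tr}SG\le\delta'\ \text{ at every step}.$$

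**The drift.** Condition on $z_1,\dots,z_{i-1}$. Split $G$ into its spectral parts below and above a level $L$. Apply the variance hypothesis to the first part and (4) to the second. Since $\operatorname{tr}\Gamma G^2\le t/\epsilon^4$,
$$\|q-\mathbb Eq\|_2\le\inf_{L>0}\Big(\rho tL+\frac t{\epsilon^4L}\Big)=2t\epsilon^4 .$$
By (4), $\|z_i^\top Xz_i\|_2\le\kappa^2/\epsilon^2$, and so $\|\upsilon\|_2\le2/\epsilon^2$. Also $\kappa^2\le2gt/\epsilon^2\le2t^2\epsilon^{10}$. Because $\mathbb Eq\le\delta'$, we have $1/(1+q)\ge c-|q-\mathbb Eq|$. Therefore
$$\mathbb E\xi_i\ge\mathbb E\upsilon-\kappa\,\mathbb E\upsilon^2\ge c-2t\epsilon^2-4\sqrt2\,t\epsilon\ge c-Ct\epsilon .$$
Separating the drift from the martingale part gives, unconditionally,
$$\|W\|\;\mathbb E\Big(\sum_i(c-\xi_i)\Big)_+\le2g\big(Cnt\epsilon+2\sqrt n/\epsilon^2\big)\le C\epsilon .$$

Finally,
$$0\prec J_n=H+\sum_iz_iz_i^\top+\Big(\epsilon-u+\sum_i\zeta_i\Big)I+n\Big(\frac1{1+\delta}-c\Big)S+\sum_i(c-\xi_i)W .$$
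The term in $S$ has norm at most $n\epsilon tg=\epsilon$. Thus $\mathbb E\lambda\ge u-C\epsilon$.

### A.2 Upper bound

We evaluate the resolvent at a random point just below the spectrum. Let
$$G=\Big(H+\sum_iz_iz_i^\top-(\lambda-\epsilon)I\Big)^{-1}.$$
Define $G_-$ in the same way without $z_n$, using $\lambda_-$. Write $z=z_n$ and $G'=(G_-^{-1}+zz^\top)^{-1}$. All three matrices are positive definite with norm at most $1/\epsilon$, and
$$G-G'=\xi GG',\qquad 0\preceq G_--G'\preceq G_-zz^\top G_-,\qquad z^\top G'=\frac{z^\top G_-}{1+z^\top G_-z}.$$
Together with (4), these give
$$\|\mathbb E(G-G_-)\|\le2g/\epsilon^2,\qquad\|\operatorname{tr}S(G-G_-)\|_2\le2gt/\epsilon^2 .$$

Put $\bar G=\mathbb EG$ and $\delta=\operatorname{tr}S\bar G\le t/\epsilon$. The variance hypothesis, and Efron–Stein applied to $\operatorname{tr}SG$, yield
$$\|z^\top G_-z-\delta\|_2\le\rho t/\epsilon+2(1+\sqrt n)gt/\epsilon^2\le Ct\epsilon^4 .$$
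Let $K=H-(\mathbb E\lambda-\epsilon)I+\frac n{1+\delta}S$. Taking expectations in $G^{-1}G=I$ and using exchangeability,
$$\begin{aligned}I-K\bar G={}&-\mathbb E[(\lambda-\mathbb E\lambda)G]+n\,\mathbb E[zz^\top(G-G')]\\&+n\,\mathbb E\Big[\Big(\frac1{1+z^\top G_-z}-\frac1{1+\delta}\Big)zz^\top G_-\Big]+\frac n{1+\delta}S\,\mathbb E(G_--G).\end{aligned}$$
Test against unit vectors and use Hölder's inequality. The four terms have norms at most
$$\epsilon^5,\qquad ng\sqrt{gt}/\epsilon^2\le\epsilon^4,\qquad Cngt\,\epsilon^3=C\epsilon^3,\qquad 2ng^2/\epsilon^2\le2\epsilon^{10}.$$
Hence $\|I-K\bar G\|\le\epsilon':=C\epsilon^3$, and $\epsilon'\le1/2$ if $\rho_0$ is small.

The matrix $K\bar G$ is similar to the symmetric matrix $\bar G^{1/2}K\bar G^{1/2}$. So $K\succeq(1-\epsilon')\bar G^{-1}\succ0$, and $\operatorname{tr}SK^{-1}\le\delta'':=\delta/(1-\epsilon')$. For $u=\mathbb E\lambda-\epsilon-ng(\delta''-\delta)$ we have $H-uI+\frac n{1+\delta''}S\succeq K$, so $(u,\delta'')$ is feasible. Since $ng(\delta''-\delta)\le2\epsilon'/\epsilon$, we conclude that $\Lambda(H)\ge\mathbb E\lambda-C\epsilon$. ∎

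## B. Proof of Proposition 2

### B.1 Moments of the features

**Lemma 1.** *W.h.p., $\|f_b\|_4^2\le C\,b^\top(\Sigma+\frac MNI)b$ for all $b$.*

*Proof.* Fix $K$ with $N^4/D_{K+1}\to0$. By (F3), $\|P_{\le K}f_b\|_4\le C\|f_b\|_2$. Write $P_{>K}f_b=\sum_ja_jg_j$, with $a=\sqrt{M/N}\,b$ and $g_j=P_{>K}\sigma_j$. By (F2) and (F3), $\|g_j\|_6\le C$.

Expand the fourth moment in terms of $\mathsf T_{ijkl}=\mathbb E_x\,g_ig_jg_kg_l$. Tuples in which every index repeats contribute at most $C\|a\|^4$. If $i\notin\{j,k,l\}$, then (F1) gives
$$\mathbb E_{\theta_i}\mathsf T_{ijkl}^2\le C\|g_jg_kg_l\|_2^2/D_{K+1}\le C/D_{K+1}.$$
So the sum of $\mathsf T_{ijkl}^2$ over the remaining tuples is $o_{\mathbb P}(1)$. By Cauchy–Schwarz, they contribute $o_{\mathbb P}(1)\|a\|^4$, uniformly in $a$. ∎

**Lemma 2.** *$\sup_{\|Q\|\le1}\operatorname{Var}_{x,y}(z^\top Qz)=o_{\mathbb P}(M^2)$.*

*Proof.* The terms involving $y$ have $L^2$ norm $O(\sqrt M)$, so it suffices to treat $\varphi^\top Q\varphi$. Given $\epsilon\in(0,1)$, use (F2) to choose a smooth, compactly supported $\bar\sigma$ whose features are within $\epsilon$ of the $\sigma_j$ in $L^4$ for large $d$. Let $\bar\varphi$ be its feature map. Minkowski's and Hölder's inequalities give
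$$\|\varphi^\top Q\varphi-\bar\varphi^\top Q\bar\varphi\|_2\le C\epsilon M .$$
We have $\|\bar\varphi\|^2\le C_\epsilon M$, and the Jacobian of $\bar\varphi$ has squared norm at most $C_\epsilon M\|\Theta\|^2/(Nd)$. By (F4),
$$\operatorname{Var}(\bar\varphi^\top Q\bar\varphi)\le C_\epsilon M^2\|\Theta\|^2/(Nd).$$
This is $o_{\mathbb P}(M^2)$, because $\mathbb E\|\Theta\Theta^\top\|_F^2/(Nd)^2\le1/N+1/d$. Let $\epsilon\to0$. ∎

### B.2 Applying Proposition 1

Let $P=I+S$ and $\Gamma_0=C\operatorname{diag}(\Sigma+\frac MNI,1)$. By Lemma 1, w.h.p. $\|\langle z,w\rangle\|_4^2\le w^\top\Gamma_0w$ for all $w$. Also $\operatorname{tr}\Gamma_0\le C'M$. Since $M=O(N)$ and $\|f_b\|_2\le\|f_b+cy\|_2+|c|\|y\|_2$, we have $\Gamma_0\preceq C'P$.

Apply Proposition 1, conditionally on $\Theta$, to the vectors $\sqrt{s/n}\,P^{-1/2}z_i$ and the matrix $P^{-1/2}HP^{-1/2}$. We may take $g=C's/n$ and $t=C'sM/n$. By Lemma 2 and $M\to\infty$, we may take $\rho=o_{\mathbb P}(1)$. The error is then $o_{\mathbb P}(\sqrt{M/n})$.

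The smallest eigenvalue in Proposition 1 equals $\sup\{u:H-uP+s\hat S\succeq0\}$. The substitution $m=s/(1+\delta)$ turns $\Lambda$ into $\sup\{u:H-uP\text{ is }s\text{-admissible}\}$. This is at least $0$ in case (a) and at most $-\eta$ in case (b). Markov's inequality finishes the proof. ∎

The argument used only the growth and convergence of $\sigma_d$, the bound on $\mathbb Ey^4$, and the conditions $M\to\infty$, $M=O(N)$, $N\le d^{O(1)}$. It remains valid if the coordinate $y$ is deleted.

## C. Proof of Proposition 3

### C.1 The change of variables

We have $(\gamma\chi)'=\nu_\star+\nu_\ell/(1+\omega\gamma)^2\ge\nu_\star$ and
$$\frac{dr}{d\gamma}=\frac1{\pi^2}\Big(1-\frac{\omega\nu_\ell\gamma^2}{\psi_1(1+\omega\gamma)^2}\Big).$$
For $\gamma_0<\gamma\le0$ this is positive by the definition of $\gamma_0$. For $\gamma>0$ with $\pi>0$ it is positive because the subtracted term is at most $\gamma\chi/\psi_1<1$.

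From $1/r=1/\gamma-\chi/\psi_1$, the range of $r$ is $(-1/E,\infty)$. Thus $h$ and $B$ are real analytic on this interval, and $rh(r)=\gamma\chi(\gamma)$. If $E>0$, then
$$(rh(r))'\to\infty\qquad\text{as }r\downarrow-1/E.\tag{5}$$
Indeed, $dr/d\gamma\to0$ if $\psi_1<\infty$. If $\psi_1=\infty$, then $r=\gamma$ and $(\gamma\chi)'\to\infty$.

### C.2 Gram matrices of spherical harmonics

**Lemma 3.** *Fix $k\ge1$ and put $D=D_k$. Let $Y(\theta)\in\mathbb R^D$ list an orthonormal basis of the harmonics of degree $k$, and let $Y_j=Y(\theta_j)$. Then, for symmetric $Q$,*
$$\operatorname{Var}(Y_1^\top QY_1)\le C\frac Dd\|Q\|_F^2,\qquad\Big\|\sum_{j\le N}Y_jY_j^\top\Big\|\le(1+o_{\mathbb P}(1))(\sqrt N+\sqrt D)^2 .$$

*Proof.* By rotational symmetry, the differential of $Y$ stretches all tangent vectors by the same factor. By (F4), the square of this factor is $Dk(k+d-2)/(d(d-1))\le CD/d$. The Poincaré inequality now gives the first claim.

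For the second, fix $\delta,\epsilon>0$ with $\delta+\epsilon<1$. Put $c=(1+\epsilon)/(1-\delta-\epsilon)$ and $J_0=(D/\delta)I$. Suppose $J_{j-1}\succ0$ and $\operatorname{tr}J_{j-1}^{-1}\le\delta$. Let $\zeta_j\ge0$ be least such that $G=(J_{j-1}+\zeta_jI)^{-1}$ satisfies $\operatorname{tr}G^2\le1/(\epsilon D)$. Set
$$\xi_j=c\,\frac{Y_j^\top G^2Y_j}{\operatorname{tr}G^2},\qquad J_j=G^{-1}+\xi_jI-Y_jY_j^\top .$$

Given the past, $Y_j^\top GY_j$ has mean at most $\delta$ and variance $O(1/d)$. The variable $\xi_j$ has mean $c$ and, by (F3), bounded moments of every order. Also $\|G\|\le(\epsilon D)^{-1/2}$. By (F3) and Markov's inequality, the event
$$Y_j^\top GY_j\le\delta+\epsilon,\qquad\xi_j\|G\|\le\epsilon$$
fails with probability $O(d^{-p})$ for every $p$. Stop at the first failure; w.h.p. there is none among the $N$ steps.

On this event, $\tilde G=(G^{-1}+\xi_jI)^{-1}$ commutes with $G$ and lies between $G/(1+\epsilon)$ and $G$. Hence $J_j\succ0$ and
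$$\operatorname{tr}J_j^{-1}=\operatorname{tr}G-\xi_j\operatorname{tr}G\tilde G+\frac{Y_j^\top\tilde G^2Y_j}{1-Y_j^\top\tilde GY_j}\le\operatorname{tr}G\le\operatorname{tr}J_{j-1}^{-1}-\frac{\zeta_j}{\epsilon D}.$$
So the induction continues, and $\sum_j\zeta_j\le\epsilon D$. Since $J_N\succ0$ and the $\xi_j-c$ are martingale differences,
$$\Big\|\sum_jY_jY_j^\top\Big\|\le D/\delta+\epsilon D+cN+O_{\mathbb P}(\sqrt N).$$
Pass to subsequences on which $N/D$ converges in $[0,\infty]$, let $\epsilon\to0$, and optimize over $\delta$. ∎

By (F1), $\Sigma=\sum_k\Sigma_k$, where $\Sigma_k=\frac MN\nu_{k,d}W_k$ and $W_k=(Q_k(\langle\theta_i,\theta_j\rangle))_{ij}$ has rank at most $D_k$. Lemma 3 gives
$$\|\Sigma_k\|\le(1+o_{\mathbb P}(1))\,\nu_{k,d}\big(\sqrt{M/N}+\sqrt{M/D_k}\big)^2,\tag{6}$$
and this is trivial for $k=0$. We also have
$$\|\Sigma_{>\ell}-(\nu_\star/\psi_1)I\|=o_{\mathbb P}(1).\tag{7}$$
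To see (7), note that for large fixed $K$ the matrix $\sum_{k>K}\nu_{k,d}(W_k-I)$ has expected squared Frobenius norm at most $CN^2/D_{K+1}\to0$. For $\ell<k\le K$, use (F5) if $\psi_1<\infty$, and (6) if $\psi_1=\infty$.

### C.3 Positive $r$

Let $\Psi:\mathbb R^N\to L^2$ send $b$ to $f_b$, so that $\Sigma=\Psi^*\Psi$ and $v=\Psi^*f_d$. With $\mathsf R=(1+r\Psi\Psi^*)^{-1}$,
$$B_d(r)=\mathbb Ey^2-\|f_d\|_2^2+\langle f_d,\mathsf Rf_d\rangle .\tag{8}$$

**Active degrees.** Let $f$ be a deterministic harmonic of active degree $k$, with bounded $L^2$ norm. With $\varrho_k$ as in (F1), take $b_j=f(\theta_j)/(\varrho_k\sqrt{MN})$. Then $f_b$ is an average of $N$ independent functions with mean $f$, and
$$\mathbb E\|b\|^2+\mathbb E\|f_b-f\|_2^2\le C/(M\varrho_k^2)\to0 .$$
Taking $\|f\|_2=1$ shows that $\|\Sigma\|\to\infty$ when a degree is active. Since $\langle f,\mathsf Rf\rangle=\min_b[\|f-f_b\|_2^2+\|b\|^2/r]$ and $0\preceq\mathsf R\preceq1$, we also get $\|\mathsf Rf\|_2\to0$ in probability.

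**Silent and high degrees.** Let $f$ be the part of $f_d$ in the silent degrees and the degrees above $\ell$. Since $1-\mathsf R\preceq r\Psi\Psi^*$, (F1) gives
$$\mathbb E\langle f,(1-\mathsf R)f\rangle\le r\sum_kM\varrho_k^2\|P_kf\|_2^2\to0 .$$
With $v_\ell=\Psi^*P_\ell f_d$, these two steps and orthogonality give
$$B_d(r)=\tau^2+F^2-r\,v_\ell^\top(I+r\Sigma)^{-1}v_\ell+o_{\mathbb P}(1).\tag{9}$$

**Removing the low degrees from $\Sigma$.** The matrix $\Sigma_{<\ell}$ has rank $o(M)$. Since $rh_d=M^{-1}\operatorname{tr}[I-(I+r\Sigma)^{-1}]$, deleting it changes $h_d(r)$ by $o(1)$.

Deleting it in (9) changes the value by a quadratic form in $P_\ell f_d$. This form is positive semidefinite, has norm at most one and rank $o(D_\ell)$, and has a rotation invariant law. By Schur's lemma its mean is $o(1)$ times the identity. So we may replace $\Sigma$ by $\Sigma_\ell+\Sigma_{>\ell}$ in both quantities.

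**Reduction to degree $\ell$.** Put $c=1+r\nu_\star/\psi_1$. By (7), the inverse $(I+r\Sigma_\ell+r\Sigma_{>\ell})^{-1}$ may be replaced by $\mathcal G=(cI+r\Sigma_\ell)^{-1}$, because $\operatorname{tr}\Sigma=O(M)$ and $\|v_\ell\|=O_{\mathbb P}(1)$. With $Y_j$ of degree $\ell$, set
$$\hat C=\frac1N\sum_jY_jY_j^\top,\qquad G=\Big(I+\frac{rM\nu_{\ell,d}}{cD_\ell}\hat C\Big)^{-1},\qquad g_d=\frac{\operatorname{tr}G}{D_\ell},\qquad e_d=\frac{\operatorname{tr}\hat CG}{D_\ell}.$$
Then $\tilde h:=M^{-1}\operatorname{tr}\Sigma_\ell\mathcal G=\nu_{\ell,d}e_d/c$. The identity $c\mathcal G=I-r\Sigma_\ell\mathcal G$ and (7) give
$$M^{-1}\operatorname{tr}\Sigma_{>\ell}\mathcal G=\nu_\star(1-r\tilde h/\psi_1)/c+o_{\mathbb P}(1).$$
Writing $w$ for the coefficient vector of $P_\ell f_d$, we obtain
$$h_d(r)=(\tilde h+\nu_\star)/c+o_{\mathbb P}(1),\qquad B_d(r)=\tau^2+w^\top Gw+o_{\mathbb P}(1).$$

Let $G_j$ be $G$ with $Y_j$ omitted. Then $|w^\top(G-G_j)w|\le C(w^\top G_jY_j)^2/N$. Efron–Stein and (F3) give $\operatorname{Var}(w^\top Gw)=O(1/N)$. By Schur's lemma, $\mathbb E\,w^\top Gw=\|w\|^2\,\mathbb Eg_d$.

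**The fixed point.** By Lemma 3 and $|\operatorname{tr}(G-G_j)|\le1$, we have $Y_j^\top G_jY_j/D_\ell-g_d\to0$ in $L^2$. Sherman–Morrison and the definition of $G$ then give
$$e_d=\frac{cg_d}{c+r\nu_\ell g_d/\psi_1}+o_{\mathbb P}(1),\qquad g_d+\frac{r\omega}ce_d=1+o_{\mathbb P}(1).$$
The function $g\mapsto g+r\omega g/(c+r\nu_\ell g/\psi_1)$ is strictly increasing on $[0,1]$. So $g_d$ converges to the unique $g$ at which it equals one.

Put $\gamma=r/(c+r\nu_\ell g/\psi_1)$. Then $g=1/(1+\omega\gamma)$ and $\gamma=r\pi(\gamma)$. Hence $B_d(r)\to\beta(\gamma)$ and $\tilde h\to\nu_\ell g\pi$. Finally $c\chi\pi=\chi\pi+\nu_\star(1-\pi)=\nu_\ell g\pi+\nu_\star$, so $h_d(r)\to\chi\pi$. This proves (a).

### C.4 Negative $r$

Suppose no degree is active. By (6) and (7), $\|\Sigma\|\le E+o_{\mathbb P}(1)$. Pass to a subsequence on which this bound, and (a) for rational $r$, hold almost surely. Fix a realization and a further subsequence with $\|\Sigma\|\to E'\le E$.

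The functions $h_d$ and $B_d$ are eventually analytic and uniformly bounded on each compact subset of $\mathbb C\setminus(-\infty,-1/E']$. By Vitali's theorem they converge there to analytic continuations of $h$ and $B$. By (5), this forces $E'=E$. This proves (b). ∎

## D. Proof of Theorem 1

It suffices to prove convergence along a further subsequence of any given subsequence. We may therefore assume that the limits in Propositions 2 and 3 hold almost surely in $\Theta$, and condition on $\Theta$ when we apply them.

By (8), on the interval where $I+r\Sigma\succ0$, the functions $h_d$ and $B_d$ are nonnegative and nonincreasing, and $rB_d(r)$ is nondecreasing. In particular, convergence at rational $r$ extends to all $r$ in the stated ranges.

Let $\lambda>0$ and $m=1+r\lambda$. By the Schur complement formula, $H(\lambda,t)+mS\succ0$ if and only if
$$I+r\Sigma\succ0\qquad\text{and}\qquad t+\lambda rB_d(r)>0.\tag{10}$$
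In that case, with $b_r=r(I+r\Sigma)^{-1}v$,
$$\operatorname{tr}S\big(H(\lambda,t)+mS\big)^{-1}=\frac M\lambda h_d(r)+\frac{R(b_r)}{t+\lambda rB_d(r)}.\tag{11}$$
For fixed $r$ in the range of Proposition 3, $R(b_r)$ is bounded. For $r>0$ this holds because $b_r$ minimizes $R(b)+\|b\|^2/r$. For $r\le0$ it follows from $\|\Sigma\|\to E$.

### D.1 Classical uniform convergence: part (a)

Here $\|S\|=O(1)$. Put $\psi=n/M$. Let $\mathsf k_\psi(w,h)$ be the positive root of $\mathsf k^2/h+\mathsf k/\sqrt\psi=1/w$. The product $w\,\mathsf k_\psi(w,h)$ increases in both $w$ and $h$.

Write $k_w=\mathsf k_{\psi_2}(w,h(-w))$. Under (3) with $r=-w$, we have $k_w=\pi(\gamma)\kappa(\gamma)$. Therefore
$$\mathcal V(A)=\inf_{0<w<1/E}k_w\big(1+wB(-w)/A\big).$$
Parametrize $(\lambda,t)=(p,A_dq)/\sqrt\psi$, so that $\lambda A_d+t=(p+q)A_d/\sqrt\psi$. Call $(p,q)$ admissible if $H(\lambda,t)$ is $1$-admissible. For $m=1-w\lambda\in(0,1)$ and any $h>0$,
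$$1+\frac h{\psi\lambda}\le\frac1m\iff p\ge\mathsf k_\psi(w,h).\tag{12}$$

**Upper bound.** Fix $w\in(0,1/E)$. Take $p>k_w$ close enough to $k_w$ that $wp/\sqrt{\psi_2}<1$, and take $q>pwB(-w)/A$.

For large $d$ and $r=-w$, we have $m>0$, and the Schur complement in (10) is at least a constant multiple of $\lambda$. Thus (11) equals $(M/\lambda)(h(-w)+o(1))$, and $(p,q)$ is admissible by (12). Proposition 2(a) and (2) give
$$\sqrt\psi\,U(A_d)/A_d\le p+q+o_{\mathbb P}(1).$$
Now optimize over $q$, $p$ and $w$.

**Lower bound.** We first claim that a fixed pair $(p,q)$ with $p>0$, admissible for infinitely many $d$, satisfies $p+q\ge\mathcal V(A)$.

Admissibility with $s=1$ forces $m_d<1$, so $m_d=1-w_d\lambda$ with $w_d>0$. By (10)–(12),
$$w_d\|\Sigma\|<1,\qquad p\ge\mathsf k_\psi(w_d,h_d(-w_d)),\qquad q\ge pw_dB_d(-w_d)/A_d .$$
Along a subsequence, $w_d\to\bar w\le1/E$. We have $\bar w>0$, since otherwise the lower bound on $p$ would diverge. For fixed $w\in(0,\bar w)$, monotonicity gives $\liminf pw_d\ge wk_w$. Hence $q\ge wk_wB(-w)/A$, and so $\mathcal V(A)\le k_w+q$.

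Let $w\uparrow\bar w$. If $\bar w<\infty$, then $k_w\le p\bar w/w\to p$. If $\bar w=\infty$, then $E=0$, $h$ is constant, and $k_w\to0$. The claim follows in both cases.

Now fix $V'<\mathcal V(A)$ and $\epsilon>0$ with $V'+4\epsilon<\mathcal V(A)$. Suppose $\sqrt\psi\,U(A_d)/A_d\le V'$. By (2), $H(\lambda,t)+\hat S\succeq0$ for some $(p,q)$ with $p\ge0$ and $p+q\le V'$. The last diagonal entry gives $t\ge-O_{\mathbb P}(n^{-1/2})$, so $q\ge-1$ w.h.p.

Round $p$ and $q$ up to multiples of $\epsilon$. This preserves the matrix inequality and places the pair in a fixed finite set on which $p+q\le V'+2\epsilon$. For each pair in this set, the claim shows that $(p+\epsilon,q+\epsilon)$ is eventually inadmissible. Its matrix dominates $H(\lambda,t)+c\epsilon\psi^{-1/2}(I+S)$ for a small constant $c>0$. By Proposition 2(b) and a union bound, the supposed event has probability $o(1)$. ∎

### D.2 Uniform convergence over interpolators: part (b)

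Here $n\asymp M$, so $\eta$ in Proposition 2 may be any fixed positive number. Let $r_-=0$ if some degree is active, and $r_-=-1/E$ otherwise. Let $r_\star=\gamma_\star/\pi(\gamma_\star)$, so that $rh(r)<\psi_2$ exactly when $r<r_\star$. By (3),
$$\mathcal A=r_\star B(r_\star),\qquad\mathcal T(A)=\inf_{r_-<r<r_\star}\lambda_r\,(A-rB(r)),\qquad\lambda_r=\frac{h(r)}{\psi_2-rh(r)}.$$
On $[\mathcal A,\infty)$, the function $\mathcal T$ is a nonnegative infimum of increasing affine functions. It is therefore continuous there.

**Upper bound.** Fix $r\in(r_-,r_\star)$, and note that $1+r\lambda_r>0$. Take $\lambda$ slightly above $\lambda_r$, and $t>-\lambda rB(r)$. Then $m=1+r\lambda>0$ and $h(r)/(\psi_2\lambda)<1/m$. By (10) and (11), $H(\lambda,t)$ is eventually $s$-admissible for some fixed large $s$. Proposition 2(a) gives, w.h.p.,
$$(1-\eta)S\preceq s\hat S+\operatorname{diag}\big((\lambda+\eta)I,\ t+\eta\big).\tag{13}$$
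Evaluate this at $(b,-1)$ for an interpolator $b$. For every $A,\epsilon>0$ we obtain, w.h.p.,
$$T(A)\le\lambda_r(A-rB(r))+\epsilon .$$
For $A>\mathcal A$ this is the required upper bound. For $A<\mathcal A$ the right side can be made negative, so w.h.p. the ball contains no interpolator. One fixed choice of parameters in (13) also gives
$$S\preceq C(\hat S+I)\quad\text{w.h.p.}\tag{14}$$

**Lower bound for $L_s$.** Fix $A>\mathcal A$ and $s>0$. We claim that if a fixed pair $(\lambda,t)$ with $\lambda>0$ makes $H(\lambda,t)$ $s$-admissible for infinitely many $d$, then $\lambda A+t\ge\mathcal T(A)$.

The witnesses $m_d=1+r_d\lambda$ lie in $(0,s)$. So $r_d\to\bar r$ along a subsequence, and $\bar r\ge r_-$ by (10) and Proposition 3. For fixed $r>\bar r$, monotonicity together with (10) and (11) gives
$$h(r)(1+\bar r\lambda)\le\psi_2\lambda,\qquad t\ge-\lambda rB(r).$$
The first inequality says that $\psi_2/h(r)-r\ge1/\lambda-(r-\bar r)$. For $r$ close to $\bar r$ this is positive, so $r\in(r_-,r_\star)$ and $\lambda\ge(1-\lambda(r-\bar r))\lambda_r$. Since $A-rB(r)>0$,
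$$\lambda A+t\ge\big(1-\lambda(r-\bar r)\big)\mathcal T(A).$$
Letting $r\downarrow\bar r$ proves the claim.

Suppose now that $L_s(A)\le T'$ for some fixed $T'<\mathcal T(A)$. The last diagonal entry in (2) gives $t\ge-Cs$ w.h.p., so the minimizing pair lies in a fixed compact set. Round it up to a fine finite grid on which $\lambda A+t<\mathcal T(A)$. We have
$$H(\lambda,t)+\eta(I+S)=(1-\eta)\,H\Big(\frac{\lambda+\eta}{1-\eta},\frac{t+\eta}{1-\eta}\Big).$$
For small $\eta$, the claim with $s/(1-\eta)$ in place of $s$ shows that this matrix is eventually not $s$-admissible at any grid point. Proposition 2(b) yields
$$L_s(A)\ge\mathcal T(A)-o_{\mathbb P}(1).\tag{15}$$

**The smallest singular value of the design.** Let $Z$ have rows $\varphi(x_i)^\top$. Then $ZZ^\top/M$ is the sample second moment of the $N$ vectors $(\sigma_j(x_i))_{i\le n}$. Given the covariates, these are i.i.d. with second moment
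$$K=\sum_k\nu_{k,d}\big(Q_k(\langle x_i,x_{i'}\rangle)\big)_{i,i'} .$$
Since $n=O(d^\ell)$, the proof of (7) gives $K\succeq(\nu_\star-o_{\mathbb P}(1))I$.

Apply Proposition 2(a) with covariates and weights exchanged, with scale $n$, and with no response coordinate. Take $s=1$, $H=-c_1K$ and $m=c_1+c_2$. Admissibility reads $1+n/(Nc_2)\le1/(c_1+c_2)$. This holds for large $d$ if $0<c_2<1-\psi_2/\psi_1$ and $c_1>0$ is small. So $ZZ^\top/M\succeq c_1K-\eta(I+K)$ w.h.p., with $\eta$ as small as we wish. Therefore
$$ZZ^\top\succeq cnI\quad\text{w.h.p.}\tag{16}$$

**From $L_s$ to $T$.** Take $\mathcal A<A'<A$, and let $b$ attain $L_s(A')$. By (15) and (14), w.h.p.
$$s\hat R(b)\le R(b)+1\le C(\hat R(b)+1),$$
with $C$ independent of $s$. For large $s$ this gives $\hat R(b)\le C/s$ and $R(b)\le C$.

By (16), there is a vector $\Delta$ such that $b+\Delta$ interpolates, $\|\Delta\|^2\le C/s$, and $\|Z\Delta\|^2/n=\hat R(b)$. By (14), $\|f_\Delta\|_2^2\le C/s$. For large $s$, therefore, $\|b+\Delta\|^2\le A$ and
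$$T(A)\ge R(b)-C/\sqrt s\ge\mathcal T(A')-C/\sqrt s-o_{\mathbb P}(1).$$
Let $s\to\infty$ and then $A'\uparrow A$. This proves $T(A)\to\mathcal T(A)$.

**The minimum norm interpolator.** W.h.p., the ball contains an interpolator when $A>\mathcal A$ and contains none when $A<\mathcal A$. Hence $\|b_{\min}\|^2\to\mathcal A$.

Let $b$ be an interpolator with $\|b\|^2\le\mathcal A+\epsilon$. Then $b-b_{\min}\in\ker Z$ is orthogonal to $b_{\min}$, so $\|b-b_{\min}\|^2\le2\epsilon$ w.h.p. By (14), $|\sqrt{R(b)}-\sqrt{R(b_{\min})}|\le C\sqrt\epsilon$. It follows that $R(b_{\min})\to\mathcal T(\mathcal A)$.

At $A=\mathcal A$, with $u=1/(1+\omega\gamma)$, the objective defining $\mathcal T$ equals
$$(\nu_\star+\nu_\ell u)\Big[\frac{\mathcal A}{\psi_1}+\frac{\tau^2+F^2uu_\star}{\nu_\star+\nu_\ell uu_\star}\Big].$$
This is nondecreasing in $u$ because $u_\star\le1$. Its infimum is its value at $u=u_\star$, which is $\mathcal R$. ∎

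### D.3 Activations with nonzero mean: part (c)

Write $\varphi=\sqrt M(e+\phi)$ with $\mathbb E_x\phi=0$, so that $\|e\|^2=\nu_{0,d}\to\mu_0^2$. Put $\phi_i=\phi(x_i)$ and $\Omega=\mathbb E_x\phi\phi^\top$. Expectations below include $\Theta$.

All moments of $\|\phi_1\|$ are bounded. By the law of large numbers over the features, $\|\phi_1\|^2\to\operatorname{Var}\sigma(\mathsf G)$ in $L^2$. By (F1),
$$\mathbb E\|\Omega\|_F^2=\mathbb E\langle\phi_1,\phi_2\rangle^2\le C/N+\sum_{k\ge1}\nu_{k,d}^2/D_k\to0 .$$
Hence $\bar\phi=n^{-1/2}\sum_i\phi_i$ satisfies $\|\bar\phi\|^2\to\operatorname{Var}\sigma(\mathsf G)$ and $\langle e,\bar\phi\rangle\to0$ in probability.

For $X_i=\phi_i\phi_i^\top-\Omega$, expanding the fourth power gives
$$\mathbb E\operatorname{tr}\Big(\frac1{\sqrt n}\sum_iX_i\Big)^4\le\frac Cn+3\,\mathbb E\operatorname{tr}X_1^2X_2^2\le\frac Cn+3\,\mathbb E\big[\|\phi_1\|^2\|\phi_2\|^2\langle\phi_1,\phi_2\rangle^2\big]\to0 .$$
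Therefore, in operator norm,
$$\frac{\sqrt n}M\Big(\Sigma-\frac1n\sum_i\varphi(x_i)\varphi(x_i)^\top\Big)=-(e\bar\phi^\top+\bar\phi e^\top)+o_{\mathbb P}(1).$$
The top eigenvalue of $-(e\bar\phi^\top+\bar\phi e^\top)$ is $\|e\|\|\bar\phi\|-\langle e,\bar\phi\rangle$, which converges to the claimed limit.

The linear and constant terms of $R(b)-\hat R(b)$ are $O_{\mathbb P}(\sqrt{MA_d/n})$ uniformly on the ball, because $\mathbb E\,y^2\|\varphi\|^2\le CM$. This is negligible compared with $MA_d/\sqrt n$. ∎

## E. Proofs of the corollaries

### E.1 Corollary 1

**(a)** Here $\omega=\nu_1$, $\pi=1$ and $\gamma_0=-1/\nu_1$. The equation for $\gamma_\star$ gives $\gamma_\star\sim\psi_2/\nu_\star$ and $u_\star\sim1/(\zeta\psi_2)$. The first and last rows follow from
$$\mathcal A=\tau^2\gamma_\star+\frac{F^2}{\nu_1}(1-u_\star),\qquad\mathcal R=(\tau^2+F^2u_\star^2)\frac{1+\zeta u_\star}{1+\zeta u_\star^2}.$$

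Put $A=\alpha\mathcal A$. The objective defining $\mathcal V(A)$ is at least $\kappa(\gamma)$, and its infimum stays bounded. So only those $\gamma$ with $\kappa(\gamma)\le C$ matter. Uniformly on that set, $\kappa^2=(1+O(\psi_2^{-1/2}))\chi/|\gamma|$. Also $\kappa^2\le\chi/|\gamma|$ for every $\gamma$. With $p=\nu_1|\gamma|$ we obtain
$$\sqrt{\psi_2}\;\mathcal U(A)\sim\inf_{0<p<1}\Big(\frac{1+1/\zeta}p+\frac1{1-p}\Big)^{1/2}\Big(\nu_1A+p\tau^2+\frac{F^2p}{1-p}\Big).$$
The first factor has minimum $1+\sqrt{1+1/\zeta}$. This gives the second row.

For the third row, put $A'=A-F^2/\nu_1$. Since $\alpha>1$, we have $\nu_\star A'>\tau^2\psi_2$ for large $\psi_2$. For $\gamma\ge0$, the objective defining $\mathcal T$ is then at least
$$\frac{\nu_\star(A'-\tau^2\gamma)}{\psi_2-\nu_\star\gamma}\ge\frac{\nu_\star A'}{\psi_2}.$$
For $\gamma<0$ it is at least $A/(\psi_2/\nu_\star+1/\nu_1)$. At $\gamma=\sqrt{\psi_2}$ it equals $(1+o(1))\nu_\star A'/\psi_2$. Hence $\mathcal T(A)\sim\nu_\star A'/\psi_2$.

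**(b)** Let $\mathcal A_\infty$ be the value of $\mathcal A$ at $\psi_1=\infty$. Then $\mathcal A=\mathcal A_\infty/(1-\psi_2/\psi_1)$, which settles $\mathcal A$ and $\mathcal R$.

Both $\mathcal U$ and $\mathcal T$ are infima of $w(\gamma)[A\pi-\gamma\beta]$, with a weight $w$ that does not depend on $\psi_1$. Their domains increase with $\psi_1$ to the domains for $\psi_1=\infty$. Moreover
$$\alpha\mathcal A\,\pi(\gamma)=\alpha\mathcal A_\infty\Big[1+\frac{\psi_2-\gamma\chi(\gamma)}{\psi_1-\psi_2}\Big].$$
In both cases $w(\gamma)(\psi_2-\gamma\chi)$ is bounded below by a positive constant. This gives the lower bound of order $1/\psi_1$.

At $\psi_1=\infty$, each objective diverges at both ends of its interval, because $F>0$ and $\alpha>1$. Evaluating the finite-width objective at an interior minimizer gives the matching upper bound. ∎

### E.2 Corollary 2

**(a)** Theorem 1(b) gives the limit of $T$. For $U$, change the scale to $M=d$, with $\ell=1$ and $\psi_1=\psi_2=\infty$. The squared radius becomes $A_d=An/d\to\infty$. Assumption 3 holds along subsequences, which suffices because $\mathcal V(\infty)$ does not involve $F$ or $\tau$. Theorem 1(a) applies, with
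$$\mathcal V(\infty)=\inf_{-1/\nu_1<\gamma<0}\sqrt{\chi(\gamma)/|\gamma|}=\nu_1+\sqrt{\nu_1\,\mathbb E\sigma(\mathsf G)^2}.$$

**(b)** Here $\psi_2=1$ and $\gamma_-=0$. The objective defining $\mathcal T$ tends to $\nu A$ as $\gamma\downarrow0$. At $\gamma\in(0,\gamma_\star)$ it is at least $\nu A$ if and only if
$$\frac{\beta(\gamma)}A+\frac{\omega\nu_\ell}{\nu+\omega\nu_\star\gamma}+\frac{\chi(\gamma)}{\psi_1}\le\nu .$$
The left side is continuous and nonincreasing in $\gamma$. So the inequality holds throughout the interval exactly when it holds at $\gamma=0$. ∎

## F. Technical background

We use the following standard facts; see Ghorbani et al. (2021) for background.

**(F1) Harmonic expansion.** Let $Q_k$ be the Gegenbauer polynomial with $Q_k(d)=1$, and let $Y$ be as in Lemma 3. Then $\langle Y(\theta),Y(\theta')\rangle=D_kQ_k(\langle\theta,\theta'\rangle)$. The variables $Q_k(\langle\theta_1,\theta_2\rangle)$ are orthogonal, with second moments $1/D_k$, and $D_k$ is nondecreasing in $k$.

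The integral operator with kernel $\sigma_d(\langle x,\theta\rangle/\sqrt d)$ acts on degree $k$ as a scalar $\varrho_k$, where $\varrho_k^2=\nu_{k,d}/D_k$. Consequently
$$\langle P_k\sigma_i,P_k\sigma_j\rangle=\nu_{k,d}Q_k(\langle\theta_i,\theta_j\rangle),\qquad\mathbb E_{\theta_j}\langle\sigma_j,f\rangle^2=\sum_k\varrho_k^2\|P_kf\|_2^2 .$$
Each space of harmonics is irreducible under rotations.

**(F2) Gaussian limit.** The density of $\langle x,\theta\rangle/\sqrt d$ is proportional to $(1-u^2/d)_+^{(d-3)/2}$. For $d\ge4$ it is at most $Ce^{-u^2/8}$. For $|u|\le d^{1/5}$ it equals the standard Gaussian density times $1+O((1+u^4)/d)$. The associated orthonormal polynomials converge coefficientwise to the normalized Hermite polynomials.

Under Assumption 1, dominated convergence gives $\nu_{k,d}\to\nu_k$ and $\sum_k\nu_{k,d}\to\sum_k\nu_k$. It also gives bounded moments of every order for $\sigma_j$, and the approximation used in Lemma 2. If $\sigma_d=\sigma$ and $\mu_0=0$, the density estimate gives $\nu_{0,d}=O(d^{-2})$.

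**(F3) Hypercontractivity** (Beckner, 1992). A polynomial $f$ of degree at most $k$ on the sphere satisfies $\|f\|_p\le(p-1)^{k/2}\|f\|_2$ for $p\ge2$.

**(F4) Poincaré inequality.** On $\mathbb S^{d-1}(\sqrt d)$, harmonics of degree $k$ have Laplace eigenvalue $k(k+d-2)/d$. Hence $\operatorname{Var}f\le\frac d{d-1}\,\mathbb E\|\nabla f\|^2$.

**(F5) Gram matrices** (a special case of Ghorbani et al., 2021, Proposition 3). If $k\ge2$ is fixed and $N=O(d^{k-1})$, then
$$\mathbb E\,\big\|\big(Q_k(\langle\theta_i,\theta_j\rangle)\big)_{i,j\le N}-I_N\big\|\to0 .$$
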